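\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
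\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Long FFT towers over prime fields]{Long fast Fourier transform towers over prime fields come from algebraic groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiplicative FFT, the G-FFT of Li and Xing and the elliptic curve FFT all run along a tower of subfields of $\F_q(x)$, with steps of degree at most $B$, in which a rational place splits completely. We prove a converse to these constructions over prime fields. Every such tower of length $n$ over $\F_p$, Galois or not, is an extension whose Galois closure has genus at most one, followed by an extension of degree at most $B^{O_\varepsilon(1)}(p/n)^{1+\varepsilon}$. When $p>B$ and the first extension has degree above $60$, it comes from an isogeny of tori or of elliptic curves. It follows that, for fixed $B$, towers of length proportional to $p$ exist exactly when the Hasse interval of $p$ contains a bounded multiple of a $B$-smooth number. It also follows that for almost all primes $p$, every tower with $B\le\log p$ has length at most $p^{3/4+\varepsilon}$. The proof combines a growth estimate for Galois closures with Stepanov's method on powers of an elliptic curve or a torus. The results concern towers and are not lower bounds for general arithmetic circuits.
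\end{abstract}

\section{Introduction}\label{sec:intro}
A fast Fourier transform (FFT) over $\F_q$ evaluates a polynomial of degree less than $n$ at $n$ well-chosen points of $\F_q$ by divide and conquer. The evaluation set is folded onto a smaller set by a rational map of small degree, the smaller set is folded again, and so on until one point is left. For Reed--Solomon codes one would like $n$ to be proportional to $q$. Several constructions achieve this for special $q$, and each of them takes its maps from a group. The recursion itself does not ask for a group. This paper studies whether other chains of maps can give long transforms over the remaining fields.

\subsection{Previous work}
The algorithm of Cooley and Tukey \cite{CT}, carried over to finite fields by Pollard \cite{Pol}, needs a smooth divisor $n$ of $q-1$. The additive FFT of Lin, Chung and Han \cite{LCH} needs small characteristic. Li and Xing \cite{LX} described both by chains of subfields of $\F_q(x)$ fixed by subgroups of $\mathrm{PGL}_2(q)$, and obtained a third algorithm for smooth divisors of $q+1$. The circle FFT of Hab\"ock, Levit and Papini \cite{HLP} also applies when $q+1$ is divisible by a large power of $2$.

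Ben-Sasson, Carmon, Kopparty and Levit \cite{BCKL} isolated the structure needed by the radix-$2$ recursion and called it an FFTree. They raised the problem of finding FFTrees of the largest possible depth \cite[\S3.2]{BCKL}, and used isogenies of elliptic curves to build FFTrees with about $\sqrt q$ leaves over every large field. Li and Xing point to this square-root restriction as an obstacle for Reed--Solomon codes, and their own construction avoids it only when $q-1$, $q$ or $q+1$ is smooth. We know of no earlier result which excludes, for an infinite set of primes $p$, FFTrees over $\F_p$ with a number of leaves proportional to $p$.

Completely split places of rational functions have also been studied for locally recoverable codes, through Galois closures and the Hasse--Weil bound \cite{Mic}. The classifications obtained there concern small degrees; see for example \cite{DFM,JV}. Rational functions whose Galois closure has genus at most one are described over $\mathbb C$ by Pakovich \cite{Pak1}; for genus zero over finite fields see \cite{Fan}.

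\subsection{Sketch of the FFT along a tower}
Throughout, $B\ge2$ is a real number. An integer is $B$-smooth if none of its prime factors exceeds $B$.

\begin{definition}\label{def:tower}
An \emph{FFT tower of radix $B$} over $\F_q$ is a chain of fields
\[
\F_q(x)=F_0\supsetneq F_1\supsetneq\cdots\supsetneq F_r\supsetneq \F_q,\qquad [F_{i-1}:F_i]\le B,
\]
together with a rational place $\fP$ of $F_r$ that splits completely in $F_0$. Its \emph{length} is $n=[F_0:F_r]$. For a field $E$ with $F_r\subseteq E\subseteq F_0$, we say that $F_0/E$ is \emph{of group type} if its Galois closure has genus at most one.
\end{definition}

The evaluation set consists of the $n$ places of $F_0$ above $\fP$, so $n\le q+1$. By L\"uroth's theorem $F_i=\F_q(x_i)$, and $x_i$ is a rational function of $x_{i-1}$ of degree $d_i\le B$. After clearing a denominator, a polynomial in $x_0$ is a combination of $1,x_0,\dots,x_0^{d_1-1}$ whose coefficients are polynomials in $x_1$; see \cite[Lemma 3.1]{BCKL}. One transform of length $n$ thus reduces to $d_1$ transforms of length $n/d_1$ and $O(d_1n)$ further operations. In a suitable basis the total cost is $O(Bn\log n)$.

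The towers of \cite{LX} are Galois, and an FFTree of depth $r$ gives a tower of radix $2$ and length $2^r$. Definition~\ref{def:tower} makes no Galois assumption. The name ``group type'' is explained by Lemma~\ref{lem:group}: in characteristic greater than $B$, such an extension of degree above $60$ comes from an isogeny with rational kernel of the multiplicative group, the norm-one torus or an elliptic curve.

\subsection{Our results and comparisons}
The main theorem says that a long tower over a prime field is of group type up to a factor of small degree.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is a constant $c=c(\varepsilon)$ with the following property. For every prime $p$ and every FFT tower of radix $B$ and length $n$ over $\F_p$, there is a field $E$ with $F_r\subseteq E\subseteq F_0$ such that $F_0/E$ is of group type and
\[
[E:F_r]\le B^{c}\,(p/n)^{1+\varepsilon}.
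\]
\end{theorem}

If $B$ is fixed and $n$ is proportional to $p$, the remaining degree $[E:F_r]$ is bounded. If $B=p^{o(1)}$ and $n=p^\theta$ with $\theta>1/2$, the part of group type has degree at least $p^{2\theta-1-o(1)}$.

Let $N_B(p)$ be the largest length of an FFT tower of radix $B$ over $\F_p$. Let $S_B(p)$ be the largest $B$-smooth number that divides some integer in the Hasse interval $[p+1-2\sqrt p,\ p+1+2\sqrt p]$. The next theorem shows that $p/N_B(p)$ and $p/S_B(p)$ are polynomially related, up to powers of $B$.

\begin{theorem}\label{thm:length}
For every $\varepsilon>0$ there is $c=c(\varepsilon)$ such that, for all primes $p$ and all $B\ge2$,
\[
\frac{p}{N_B(p)}\le 4B\,\frac{p}{S_B(p)}
\qquad\text{and}\qquad
\frac{p}{S_B(p)}\le B^{c}\left(\frac{p}{N_B(p)}\right)^{2+\varepsilon}.
\]
\end{theorem}

The first inequality is the construction of \cite{BCKL}. The second one is new.

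\begin{corollary}\label{cor:primes}
\begin{itemize}
\item[(1)] Fix $B$, and let $\Pi$ be a set of primes. Then $N_B(p)/p$ is bounded away from zero on $\Pi$ if and only if there is a constant $a_0$ such that every $p\in\Pi$ satisfies $|p+1-as|\le2\sqrt p$ for some positive integer $a\le a_0$ and some $B$-smooth $s$.
\item[(2)] Fix $1\le\beta<2$ and $\frac12+\frac\beta4<\theta\le1$. The number of primes $p\le X$ for which $\F_p$ has an FFT tower of radix $\max\{2,(\log p)^\beta\}$ and length at least $p^\theta$ is at most
\[
X^{\frac32-\frac{2\theta-1}{\beta}+o(1)}.
\]
These primes have relative density zero. In particular, for fixed $B$ and $\varepsilon>0$, almost all primes satisfy $N_B(p)\le p^{3/4+\varepsilon}$.
\end{itemize}
\end{corollary}

One step of the proof works over every finite field of characteristic greater than $B$, with explicit constants.

\begin{theorem}\label{thm:weil}
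Consider an FFT tower of radix $B$ and length $n$ over $\F_q$, where the characteristic is greater than $B$. Suppose that $F_0/F_j$ is not of group type, and put $D=[F_0:F_j]$. Then for every integer $K\ge1$,
\[
n\le \frac{(\sqrt q+1)^2}{D^K}+2\,(86B)^K D\sqrt q .
\]
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(1)] The Hasse interval contains a multiple of every positive integer up to $4\sqrt p$. So $S_B(p)>2\sqrt p$ and $N_B(p)>\sqrt p/(2B)$ for all $p$. We do not close the gap between the exponents $1/2$ and $3/4$.
\item[(2)] Theorems~\ref{thm:main} and~\ref{thm:length} are proved only for prime fields. Over other fields, subfields supply further constructions. For instance, $x\mapsto x^{p+1}$ maps $\F_{p^2}^*$ onto $\F_p^*$, and can be followed by any tower over $\F_p$ whose evaluation set lies in $\F_p^*$.
\item[(3)] Algorithms that extend the field, or that reduce the transform to polynomial multiplication, are not covered by Definition~\ref{def:tower}. We prove nothing about their cost.
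\end{itemize}
\end{remark}

Table~\ref{tab:comparison} places the bound next to the known constructions.

\begin{table}[ht]
\centering
\caption{FFT towers of radix $B$ and length $n$ over $\F_p$}\label{tab:comparison}
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{source of the maps} & \textbf{condition on $B$-smooth $n$}\\ \hline
Multiplicative FFT \cite{CT,Pol} & $\F_p^*$ & sufficient: $n\mid p-1$\\ \hline
G-FFT \cite{LX} & norm-one torus & sufficient: $n\mid p+1$\\ \hline
Elliptic curve FFT \cite{BCKL} & elliptic curves & sufficient: $n\le c_0\sqrt p$\\ \hline
Theorem~\ref{thm:length} & arbitrary & necessary: $n^{2+\varepsilon}\le B^cp^{1+\varepsilon}S_B(p)$\\ \hline
\end{tabular}
\end{table}

\subsection{Our techniques}
The place $\fP$ splits completely in the Galois closure $\Omega$ of the whole tower. The field $\Omega$ is usually too large for the Hasse--Weil bound to be useful, so we work with well-chosen subfields.

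Suppose first that an initial part of the tower is not of group type. Hurwitz's bound then forces the later Galois closures to have large genus. Castelnuovo's inequality shows that this genus can only be reached by adjoining conjugates of $x$ that raise the degree considerably. Repeating the comparison gives a subfield of $\Omega$ of large degree and moderate genus, and Theorem~\ref{thm:weil} follows. The use of Hurwitz's constant to separate genus at most one from the other cases is familiar from Pakovich's work on separated-variable curves \cite{Pak2}.

Theorem~\ref{thm:weil} reaches a part of group type of degree about $n/\sqrt p$. Since every field has towers of length about $\sqrt p$, this places no restriction on $p$. To go further we take a maximal part of group type, of degree $m$. Its image is controlled by a subgroup $H$, of order $O(p/m)$, in a one-dimensional group. Maximality and Minkowski's bound for finite groups of integer matrices give $k$ independent maps from a curve of small genus to this group. All $k$ maps send at least $n/m$ points into $H$.

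We bound the number of such points by Stepanov's method. For multiplicative subgroups, bounds of this kind are due to Garcia and Voloch \cite{GV}, Heath-Brown and Konyagin \cite{HK}, Corvaja and Zannier \cite{CZ}, and, for many shifts, Shkredov and Vyugin \cite{SV}. Our auxiliary function follows \cite{HK,SV}. Their Wronskian argument for its non-vanishing uses the fact that monomials satisfy linear differential equations, and elliptic functions lack this property. We replace it by a zero estimate in characteristic $p$, modelled on Philippon's zero estimates \cite{Phi} and Faltings's product theorem \cite{Fal}.

\subsection{Organization}
Section~\ref{sec:prelim} contains preliminaries. Section~\ref{sec:weil} proves Theorem~\ref{thm:weil}. Section~\ref{sec:stepanov} proves the bound for points with coordinates in a subgroup. Section~\ref{sec:main} proves Theorems~\ref{thm:main} and~\ref{thm:length} and Corollary~\ref{cor:primes}. Section~\ref{sec:conclusion} concludes.

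\section{Preliminary}\label{sec:prelim}

\subsection{Function fields}
We write $g(L)$ for the genus of a function field $L$ with full constant field $\F_q$, and use the following facts.
\begin{itemize}
\item[(W)] (Hasse--Weil, \cite[Theorem 5.2.3]{Sti}.) The field $L$ has at most $q+1+2g(L)\sqrt q$ rational places.
\item[(C)] (Castelnuovo, \cite[Theorem 3.11.3]{Sti}.) If $L=L_1L_2$ and $n_i=[L:L_i]$, then
\[g(L)\le n_1g(L_1)+n_2g(L_2)+(n_1-1)(n_2-1).\]
\item[(H)] (Hurwitz.) If $L/F$ is Galois of degree prime to $q$, the field $F$ is rational and $g(L)\ge2$, then $2g(L)-2\ge[L:F]/42$.
\end{itemize}
Fact (H) holds because all ramification is tame, and the least positive value of $-2+\sum_i(1-1/e_i)$ with integers $e_i\ge2$ is $1/42$.

\subsection{The Galois closure of a tower}
Fix an FFT tower of radix $B$ over $\F_q$. The extension $F_0/F_r$ is separable because a place splits completely in it. Let $\Omega$ be its Galois closure, and put $D_i=[F_0:F_i]$.

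\begin{lemma}\label{lem:closure}
Every field $L$ with $F_r\subseteq L\subseteq\Omega$ has full constant field $\F_q$, and has exactly $[L:F_r]$ places above $\fP$, all rational. The degree $[\Omega:F_r]$ is $B$-smooth.
\end{lemma}
\begin{proof}
A place that splits completely in $F_0$ splits completely in all conjugates of $F_0$, hence in their compositum $\Omega$. This gives the first statement. Next, the Galois closure of $F_{i-1}/F_r$ is obtained from that of $F_i/F_r$ by adjoining all roots of some polynomials of degree at most $B$. The Galois group of this step embeds in a product of symmetric groups on at most $B$ letters.
\end{proof}

\subsection{Extensions of group type}
We write group laws additively, also on tori. A one-dimensional torus over $\F_q$ has $q-1$ or $q+1$ rational points.

\begin{lemma}\label{lem:group}
Assume that the characteristic is greater than $B$. Let $F_r\subseteq E\subseteq F_0$, and let $F_0/E$ be of group type and of degree $m>60$. Let $Z\subseteq\Omega$ be its Galois closure and $G=\Gal(Z/E)$. Then $Z=\F_q(\GG)$ for a one-dimensional torus or an elliptic curve $\GG$ over $\F_q$, in such a way that:
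\begin{itemize}
\item[(1)] each element of $G$ acts by $P\mapsto\alpha(P)+a$, with $\alpha$ a group automorphism of $\GG$ and $a\in\GG(\F_q)$;
\item[(2)] the translations in $G$ form a normal subgroup $T\subseteq\GG(\F_q)$ of index at most $6$, so $|T|$ is a $B$-smooth divisor of $|\GG(\F_q)|$ and $|T|\ge m/6$;
\item[(3)] all places of $Z$ above $\fP$ are points of $\GG(\F_q)$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:closure}, $Z$ has a rational place, and $|G|$ is $B$-smooth and hence prime to $q$. Also $|G|\ge m$.

If $g(Z)=1$, choosing a rational place as the origin makes $Z$ the function field of an elliptic curve. Then (1) and (3) are clear. The group $G/T$ is a group of automorphisms of this elliptic curve of order prime to $q$, so it has order at most $6$.

If $g(Z)=0$, then $G$ is a subgroup of $\mathrm{PGL}_2(q)$ of order prime to $q$ and greater than $60$. By Dickson's classification (see \cite[Chapter 11]{HKT}) it is cyclic or dihedral. Let $T$ be $G$ in the first case, and its cyclic subgroup of index $2$ in the second. Then $T$ fixes exactly two points of $\PP^1(\overline\F_q)$, and this pair is defined over $\F_q$. The subgroup of $\mathrm{PGL}_2$ fixing both points is a torus $\GG$ over $\F_q$, which acts simply transitively on their complement. The two points ramify in $Z/E$, so the places above $\fP$ lie in the complement. Using one of these places as the origin, we identify the complement with $\GG$. The elements of $G\setminus T$ exchange the two fixed points, and so have the form $P\mapsto a-P$.
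\end{proof}

\subsection{A B\'ezout inequality}
The following inequality is standard; compare \cite{Fal,Phi}. We include the short proof. Varieties here are over an algebraically closed field.

\begin{lemma}\label{lem:bezout}
Let $Y$ be a smooth projective variety, $Y^\circ$ a dense open subset and $\cM$ a nef line bundle. Let $\cI$ be an ideal sheaf on $Y^\circ$ generated by global sections of $\cM$. Let $V$ be an irreducible component of the zero set of $\cI$, of codimension $c\ge1$, and let $\ell$ be the length of $\cO_{Y,V}/\cI\cO_{Y,V}$. Then for all nef classes $h_1,\dots,h_{\dim V}$,
\[
\ell\cdot\big(\overline V\cdot h_1\cdots h_{\dim V}\big)\le \cM^c\cdot h_1\cdots h_{\dim V}.
\]
\end{lemma}
\begin{proof}
Put $Y_0=Y$. Suppose that $1\le i\le c$ and that $Y_{i-1}$ is an effective cycle of codimension $i-1$ whose components all contain $V$. No such component lies in the common zero set of the generating sections, because $V$ is a component of that set in $Y^\circ$. So a general linear combination $s_i$ of these sections vanishes on no component of $Y_{i-1}$. Let $Y_i$ be the part of $Y_{i-1}\cdot\mathrm{div}(s_i)$ whose components contain $V$. Discarding components can only decrease intersection numbers with nef classes. Hence $Y_c\cdot h_1\cdots h_{\dim V}$ is at most the right-hand side above. The sections $s_1,\dots,s_c$ form a regular sequence in $\cO_{Y,V}$. So $Y_c=\ell'\,\overline V$, where $\ell'$ is the length of $\cO_{Y,V}/(s_1,\dots,s_c)$ \cite[\S7.1]{Ful}, and $\ell'\ge\ell$.
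\end{proof}

\section{Towers whose Galois closure has genus at least two}\label{sec:weil}
We keep the notation of Section~\ref{sec:prelim} and assume that the characteristic is greater than $B$. For $F_0\subseteq L\subseteq\Omega$ put
\[
\gamma(L)=\frac{2g(L)-2}{[L:F_0]}.
\]
Then $\gamma(F_0)=-2$. By the Riemann--Hurwitz formula, $L\subseteq L'$ implies $\gamma(L)\le\gamma(L')$.

\begin{lemma}\label{lem:step}
Let $x'$ be a conjugate of $x$ over $F_r$, let $L'=L(x')$ and let $\delta=[L':L]$. Then $\gamma(L')\le\gamma(L)+2(\delta-1)$.
\end{lemma}
\begin{proof}
Both $F_0$ and $\F_q(x')$ have degree $n$ over $F_r$. So $s=[L':F_0]$ equals $[L':\F_q(x')]$. By (C), $g(L')\le\delta g(L)+(\delta-1)(s-1)$, that is,
\[2g(L')-2\le\delta\,(2g(L)-2)+2(\delta-1)s.\]
Now divide by $s=\delta[L:F_0]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weil}]
Note that $D\ge2$. We may assume that $n\ge(86B)^KD$, since otherwise the claim is trivial. For $u=0,\dots,K$ we construct fields $F_0\subseteq L_u\subseteq\Omega$ with
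\begin{equation}\label{eq:Lu}
[L_u:F_0]\ge D^u,\qquad \gamma(L_u)+2D\le2D\,(86B)^u .
\end{equation}
Take $L_0=F_0$. Given $L_u$ with $u<K$, put $\Gamma=\gamma(L_u)+2D$. Then $\Gamma\ge 2D-2\ge D$ and $42\Gamma\le n$. Let $i$ be the least index with $D_i\ge42\Gamma$. Then $i>j$ and $D_i<42B\Gamma$. The Galois closure $Z_i$ of $F_0/F_i$ contains that of $F_0/F_j$, so it has genus at least two. By (H),
\begin{equation}\label{eq:hur}
\gamma(Z_i)\ge D_i/42\ge\gamma(L_u)+2D.
\end{equation}

Adjoin the conjugates of $x$ over $F_i$ to $L_u$ one at a time, and let $\delta_1,\delta_2,\dots$ be the degrees of the successive steps. Each of them is at most $D_i$. For positive integers we have $\sum(\delta_\nu-1)\le\prod\delta_\nu-1$. If the product of all the $\delta_\nu$ were less than $D$, Lemma~\ref{lem:step} would give $\gamma(L_uZ_i)<\gamma(L_u)+2D$, contrary to \eqref{eq:hur}. So we can stop at the first step where the product reaches $D$. Let $L_{u+1}$ be the field obtained. The earlier steps add at most $2D$ to $\gamma$, and the last step adds at most $2D_i$. Therefore
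\[
\gamma(L_{u+1})+2D\le\Gamma+2D+84B\Gamma\le86B\,\Gamma ,
\]
which proves \eqref{eq:Lu} for $u+1$.

Put $s=[L_K:F_0]$. By Lemma~\ref{lem:closure}, $L_K$ has at least $ns$ rational places. By (W),
\[
ns\le q+1+2g(L_K)\sqrt q=(\sqrt q+1)^2+s\,\gamma(L_K)\sqrt q .
\]
Divide by $s$ and apply \eqref{eq:Lu}.
\end{proof}

\section{Points of a curve with coordinates in a subgroup}\label{sec:stepanov}
In this section $\kappa$ is an algebraically closed field of characteristic $p$, and $\GG$ is the multiplicative group or an elliptic curve over $\kappa$. Let $X$ be a smooth projective curve over $\kappa$. The degree of a rational map $X\dashrightarrow\GG$ is the degree of the induced map of projective curves. We call such maps $v_1,\dots,v_k$ \emph{independent} if $\sum_i\alpha_iv_i$ is nonconstant for every nonzero $(\alpha_1,\dots,\alpha_k)\in\End(\GG)^k$.

\begin{proposition}\label{prop:stepanov}
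For every $k\ge2$ there is a constant $C=C(k)\ge4$ with the following property. Let $X$ have genus at most $\Delta$, and let $v_1,\dots,v_k\colon X\dashrightarrow\GG$ be independent maps of degree at most $\Delta$. Let $H\subseteq\GG(\kappa)$ be a subgroup of finite order $N$, and let $t\ge3$ be an integer with
\begin{equation}\label{eq:hyp}
C\Delta^{k+1}t^{2k}\le N\qquad\text{and}\qquad C\Delta\, tN\le p .
\end{equation}
Then at most $C\Delta N/t^{k-1}$ points $P\in X(\kappa)$ satisfy $v_i(P)\in H$ for all $i$.
\end{proposition}

For fixed $k$ and $\Delta$, the largest admissible $t$ gives the bound $O(N^{1/2+1/(2k)})$ when $N$ is at most a small multiple of $p^{2k/(2k+1)}$. For the multiplicative group and $v_i=x+\mu_i$, a bound of this shape is proved in \cite{SV}.

\subsection{The auxiliary function}
Let $A=\GG/H$, let $\varphi\colon\GG\to A$ be the quotient isogeny, and put $w_i=\varphi\circ v_i$ and $w=(w_1,\dots,w_k)$. We have to count the points with $w(P)=0$. By \eqref{eq:hyp} both $\Delta$ and $N$ are less than $p$, so the $w_i$ are separable. Their degrees are at most $N\Delta$.

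Fix a nonzero invariant differential $\omega$ on $A$. Although $w_i$ has large degree, the differential $w_i^*\omega$ is the pull-back under $v_i$ of an invariant differential on $\GG$. It has at most simple poles, and only at the at most $2\Delta$ points that $v_i$ does not map into $\GG$. In particular the divisor of zeros $(\eta)_0$ of $\eta=w_1^*\omega$ has degree at most $4\Delta$.

Choose a set $\Sigma\subset X(\kappa)$ with $2g(X)+1\le|\Sigma|\le(2k+7)\Delta$ that contains the zeros of $\eta$ and all points that some $v_i$ does not map into $\GG$. Put
\[
X^\circ=X\setminus\Sigma,\qquad R=(\eta)_0+\sum_{P\in\Sigma}P,\qquad d=\deg R\le(2k+11)\Delta .
\]
The derivation $\partial f=df/\eta$ is a regular and nowhere vanishing vector field on $X^\circ$. With $\cL(\cdot)$ denoting Riemann--Roch spaces on $X$, we have
\begin{equation}\label{eq:der}
\partial\cL(jR)\subseteq\cL((j+1)R)\quad(j\ge0),\qquad \lambda_i:=w_i^*\omega/\eta\in\cL(R).
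\end{equation}

Let $\partial_i$ be the invariant vector field dual to $\omega$ on the $i$-th factor of $A^k$. On $Y^\circ=X^\circ\times A^k$ define
\[
\cD=\partial+\sum_{i=1}^k\lambda_i\partial_i,\qquad \Gamma_a=\{(P,a+w(P)):P\in X^\circ\}\quad(a\in A^k).
\]
The curves $\Gamma_a$ partition $Y^\circ$. The field $\cD$ is tangent to each of them and restricts there to $\partial$.

Let $\overline A$ be the smooth compactification of $A$, and put $Y=X\times\overline A^k$. If $A$ is a torus, let $\xi$ be its standard coordinate. If $A$ is elliptic, let $\xi$ be the reciprocal of a Weierstrass $x$-coordinate. In both cases $\xi$ has degree at most $2$ and is regular at the identity. Let $\cN$ be the exterior product of $k$ copies of $\xi^*\cO(1)$. It is ample and globally generated on $\overline A^k$, and it is symmetric in the elliptic case. Put
\[
\cM(i,j)=\cO_X(iR)\boxtimes\cN^{\otimes j}.
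\]

\begin{lemma}[Zero estimate]\label{lem:zero}
Assume \eqref{eq:hyp} with $C$ large enough in terms of $k$, and let $1\le M\le t^k$. Then no nonzero section of $\cM(M,t)$ vanishes identically on $\Gamma_0$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:stepanov}, assuming Lemma~\ref{lem:zero}]
Put $M=\lfloor t^k/6\rfloor$, so that $t^k/12\le M<p$. Consider the functions
\[
\Phi(P,a)=\sum_{e\in\{0,\dots,t\}^k}f_e(P)\,\xi(a_1)^{e_1}\cdots\xi(a_k)^{e_k},\qquad f_e\in\cL(MR).
\]
They are sections of $\cM(M,t)$. By the Riemann--Roch theorem they form a space of dimension at least $\frac12Md\,(t+1)^k>3M^2d$. For $0\le j<M$, the function $(\cD^j\Phi)(\cdot,0)$ lies in $\cL(2MR)$ by \eqref{eq:der}, and this space has dimension at most $3Md$. So there is a nonzero $\Phi$ for which all $M$ of these functions are zero.

Put $\Psi(P)=\Phi(P,w(P))$. By Lemma~\ref{lem:zero}, $\Psi\ne0$. If $P\in X^\circ$ and $w(P)=0$, then $\partial^j\Psi(P)=(\cD^j\Phi)(P,0)=0$ for all $j<M$. Since $M<p$, the function $\Psi$ vanishes to order at least $M$ at $P$. The degree of $\Psi$ is at most $Md+2ktN\Delta$. So the number of points to be counted is at most
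\[
|\Sigma|+d+\frac{2ktN\Delta}{M}\le2d+\frac{24k\Delta N}{t^{k-1}}.
\]
This is at most $C\Delta N/t^{k-1}$ for large $C$, because $t^{k-1}\le N$.
\end{proof}

\subsection{A lower bound for degrees}
\begin{lemma}\label{lem:hermitian}
Let $\GG$ be an elliptic curve, and let $v=(v_1,\dots,v_s)\colon X\to\GG^s$ have independent coordinates of degree at most $\Delta$. Let $\Theta$ be an effective divisor on $\GG^s$ such that $\cO(\Theta)$ has degree at least $N$ on some coordinate axis. Then $\deg v^*\cO(\Theta)\ge N(s\Delta)^{-s}$.
\end{lemma}
\begin{proof}
The algebra $\End(\GG)\otimes\R$ is the real numbers, the complex numbers or the quaternions. We write $\dagger$ for duals of homomorphisms; on matrices over $\End(\GG)$ it is the conjugate transpose. Let $u_i\colon\mathrm{Jac}(X)\to\GG$ be induced by $v_i$, and let $U=(u_iu_j^\dagger)$, a Hermitian matrix over $\End(\GG)$. For a row vector $\alpha\in\End(\GG)^s$ we have
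\[
\alpha U\alpha^\dagger=\deg\Big(\sum_i\alpha_iv_i\Big).
\]
By independence this rational quadratic form is positive definite, hence also positive definite over $\R$. The $s$ eigenvalues of $U$ have sum $\sum\deg v_i\le s\Delta$. The square of their product is the degree of $U$ as an endomorphism of $\GG^s$, which is at least $1$. So every eigenvalue is at least $(s\Delta)^{-s}$.

The N\'eron--Severi group of $\GG^s$, tensored with $\Q$, is the space of Hermitian matrices over $\End(\GG)\otimes\Q$ \cite[\S\S20--21]{Mum}. The matrix $Q$ of $\Theta$ is positive semidefinite because $\Theta$ is effective, and $Q_{ii}$ is the degree on the $i$-th axis. We have
\[
\deg v^*\cO(\Theta)=\mathrm{Re}\,\tr(QU).
\]
Indeed, both sides are linear in the class of $\Theta$. They agree on the classes $\alpha^*\cO(0)$, whose matrices $\alpha^\dagger\alpha$ span the space. Finally $\mathrm{Re}\,\tr(QU)\ge(s\Delta)^{-s}\tr Q\ge(s\Delta)^{-s}N$.
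\end{proof}

\subsection{Proof of the zero estimate}
Put $\ell_0=k!\,(4t)^k$. If $C$ is large enough, \eqref{eq:hyp} gives
\begin{equation}\label{eq:need}
k^2\ell_0^2\,d<N(k\Delta)^{-k}\qquad\text{and}\qquad k\ell_0d+4ktN\Delta<p .
\end{equation}
Suppose that a nonzero section $\Phi$ of $\cM(M,t)$ vanishes on $\Gamma_0$. Let $\cI_j$ be the ideal sheaf on $Y^\circ$ generated locally by $\Phi',\cD\Phi',\dots,\cD^j\Phi'$, where $\Phi'$ is the function representing $\Phi$ in a local trivialization. By the Leibniz rule, $\cI_j$ does not depend on the trivialization, and $\cD\cI_j\subseteq\cI_{j+1}$. All $\cI_j$ vanish on $\Gamma_0$.

\smallskip\noindent\textbf{Step 1: $\cI_j$ is generated by global sections of $\cM(M+j,2t)$.}
If $A$ is a torus, each $\partial_i$ is a multiple of $\xi_i\,\partial/\partial\xi_i$. By \eqref{eq:der}, $\cD^i\Phi$ is then a polynomial of degree at most $t$ in each variable with coefficients in $\cL((M+i)R)$. The claim follows.

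Let $A$ be elliptic. Since $\cN$ is symmetric, the theorem of the cube shows that the pull-back of $\cN\boxtimes\cN$ under $(a,a')\mapsto(a+a',a-a')$ is $\cN^{\otimes2}\boxtimes\cN^{\otimes2}$. So for every section $s$ of $\cN^{\otimes t}$,
\[
\Phi_s(P,a,a'):=\Phi(P,a+a')\,s(a-a')\ \in\ \cL(MR)\otimes H^0(\cN^{\otimes2t})\otimes H^0(\cN^{\otimes2t}).
\]
Trivialize the last factor near $a'=0$. Let $\cD'$ be the copy of $\cD$ that acts on the variables $(P,a')$ and leaves $a$ alone. By \eqref{eq:der},
\[
\Phi_{s,i}:=\big((\cD')^i\Phi_s\big)\big|_{a'=0}\ \in\ \cL((M+i)R)\otimes H^0(\cN^{\otimes2t}).
\]
Near a point $(P_0,a_0,0)$ with $P_0\in X^\circ$, the section $\Phi_s$ is represented by $\Phi'(P,a+a')$ times a regular function, and this function is a unit if $s(a_0)\neq0$. Applying $(\cD')^i$ to $\Phi'(P,a+a')$ and setting $a'=0$ gives $\cD^i\Phi'(P,a)$. By the Leibniz rule, $\Phi_{s,0},\dots,\Phi_{s,j}$ lie in $\cI_j$, and they generate it near $(P_0,a_0)$ if $s(a_0)\ne0$. Since $\cN^{\otimes t}$ has no base points, the claim follows.

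\smallskip\noindent\textbf{Step 2: a component that survives $\ell_0$ derivatives.}
Consider the largest dimension of a component of the zero set of $\cI_j$ that contains $\Gamma_0$. It is non-increasing in $j$ and lies between $1$ and $k$. So it takes the same value at two consecutive terms of $0,\ell_0,2\ell_0,\dots,k\ell_0$. Hence there are $j\le(k-1)\ell_0$ and a variety $V\supseteq\Gamma_0$ that is a component of the zero sets of both $\cI_j$ and $\cI_{j+\ell_0}$. Note that $M+j\le k\ell_0$. Let $c\in\{1,\dots,k\}$ be the codimension of $V$, and put $e=k-c$, so that $\dim V=e+1$.

Let $\ff$ be the class of a fibre of $Y\to X$, and let $\fn$ be the class of the pull-back of $\cN$. Both are nef, and
\[\ff^2=0,\qquad \fn^{k+1}=0,\qquad \ff\,\fn^k\le k!\,2^k.\]
The class of $\cM(M+j,2t)$ is $(M+j)d\,\ff+2t\,\fn$. As $\overline V$ maps onto $X$, we have $\overline V\cdot\ff\,\fn^e\ge1$. Apply Lemma~\ref{lem:bezout} to $\cI_j$, first with the product $\ff\,\fn^e$ and then with $\fn^{e+1}$. The first application shows that the length of $\cO_{Y,V}/\cI_j\cO_{Y,V}$ is at most $(2t)^ck!\,2^k\le\ell_0$. The second gives
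\begin{equation}\label{eq:upper}
\overline V\cdot\fn^{e+1}\le c\,(M+j)\,d\,(2t)^{c-1}k!\,2^k\le k^2\ell_0^2\,d .
\end{equation}

\smallskip\noindent\textbf{Step 3: $V$ is a union of curves $\Gamma_a$.}
Let $\fp$ be the maximal ideal of $\cO_{Y,V}$, and let $f\in\fp$. By the length bound, $f^{\ell_0}\in\cI_j\cO_{Y,V}$. Hence $\cD^{\ell_0}(f^{\ell_0})\in\cI_{j+\ell_0}\cO_{Y,V}\subseteq\fp$. On the other hand,
\[\cD^{\ell_0}(f^{\ell_0})\equiv\ell_0!\,(\cD f)^{\ell_0}\pmod\fp.\]
Since $\ell_0<p$, we get $\cD f\in\fp$. So the ideal sheaf of $V$ is stable under $\cD$.

Let $y$ be a point of $V$ that lies on no other component of the zero set of $\cI_j$, and let $\Gamma_a$ be the curve through $y$. Let $s$ be one of the generating sections from Step~1. A local function representing $s$ vanishes on $V$, and so do all its derivatives under $\cD$. Therefore the restriction of $s$ to $\Gamma_a$ vanishes to order at least $p$ at $y$. The degree of $\cM(M+j,2t)$ on the closure of $\Gamma_a$ is at most $k\ell_0d+4ktN\Delta$, which is less than $p$ by \eqref{eq:need}. So $s$ vanishes on $\Gamma_a$. This holds for every generator, and thus $\Gamma_a\subseteq V$.

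Such points $y$ are dense in $V$. Consequently the automorphism $(P,a)\mapsto(P,a+w(P))$ of $Y^\circ$ maps $X^\circ\times W$ onto $V$, for an irreducible closed subvariety $W\subset A^k$ of dimension $e<k$.

\smallskip\noindent\textbf{Step 4: $\overline V\cdot\fn^{e+1}$ is large.}
Renumber the coordinates so that $W$ projects dominantly to the first $e$ of them. Let $\Theta$ be the closure of the projection of $W$ to the first $e+1$ coordinates. It is a prime divisor of $A^{e+1}$. Put $w'=(w_1,\dots,w_{e+1})$.

The class $\fn$ is a sum of nef classes coming from the $k$ factors. By the projection formula, $\overline V\cdot\fn^{e+1}$ is at least the degree of the projection $V\to A^{e+1}$, where a map that is not dominant has degree $0$. This projection factors as
\[
V\cong X^\circ\times W\longrightarrow X^\circ\times\Theta\longrightarrow A^{e+1},
\]
where the first arrow is dominant and the second is $(P,z)\mapsto z+w'(P)$. The degree of the second arrow is the number $\nu$ of solutions $P\in X^\circ$, counted with multiplicity, of
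\[b-w'(P)\in\Theta,\]
where $b$ is the generic point of $A^{e+1}$. So $\overline V\cdot\fn^{e+1}\ge\nu$. We claim that $\nu\ge N(k\Delta)^{-k}$.

Suppose that $A$ is a torus, written multiplicatively for the moment. Then $\Theta$ is defined by a Laurent polynomial $\sum_uc_uz^u$ with at least two terms, and we may assume $c_0\ne0$. The solutions are the zeros in $X^\circ$ of $\sum_uc_ub^u(w')^{-u}$, a function on $X$ over $\kappa(b)$. The coordinates of $b$ are algebraically independent, so leading terms cannot cancel at a point $P\in X(\kappa)$. The order of the function at such a point is therefore
\[\min_{c_u\ne0}\ord_P\big((w')^{-u}\big)\le0.\]
Thus it has no zero in $\Sigma$, and its degree is at least $\deg (w')^{-u}$ for any $u\ne0$ with $c_u\ne0$. By independence, $(w')^{-u}$ is the $N$-th power of a nonconstant function. Hence $\nu\ge N$.

Suppose that $A$ is elliptic. As $b$ is generic, no point of $\Sigma$ is a solution. Translations and $-1$ preserve numerical classes, so $\nu=\deg(w')^*\cO(\Theta)$. If $\cO(\Theta)$ has degree $0$ on a coordinate axis, then each translate of that axis lies in $\Theta$ or misses it, so $\Theta$ is stable under translation by the axis. This cannot happen for every axis. Hence the pull-back of $\Theta$ under $\varphi\times\dots\times\varphi$ has degree at least $N$ on some axis of $\GG^{e+1}$. Lemma~\ref{lem:hermitian} gives $\nu\ge N(k\Delta)^{-k}$.

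In both cases $\overline V\cdot\fn^{e+1}\ge N(k\Delta)^{-k}$. This contradicts \eqref{eq:need} and \eqref{eq:upper}, and proves Lemma~\ref{lem:zero}.\qed

\section{FFT towers over prime fields}\label{sec:main}

\subsection{Proof of Theorem~\ref{thm:main}}
If $p\le B$, then $n\le B^2$ and we take $E=F_0$. So assume $p>B$. Fix $k\ge2$ with $2/(k-1)\le\varepsilon$, and let $C=C(k)$ be as in Proposition~\ref{prop:stepanov}. Put
\[
\rho=\frac{(\sqrt p+1)^2}{n},\qquad J=3^{16k^2},\qquad b=6JB,\qquad \Delta=kb^k,
\]
\[
t_0=\big\lceil(12C\Delta\rho)^{1/(k-1)}\big\rceil+2,\qquad m_0=18C\Delta t_0 .
\]
We write $U\lesssim U'$ if $U\le B^{c}U'$ with $c$ depending only on $k$. Since $B\ge2$, this absorbs constants depending on $k$. We have $1\le\rho\le3p/n$ and $60<m_0\lesssim\rho^{1/(k-1)}$. It suffices to find $E$ with $F_0/E$ of group type and
\begin{equation}\label{eq:goal}
[E:F_r]\lesssim\rho^{1+2/(k-1)} .
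\end{equation}
Call a field $E\subseteq F_0$ \emph{admissible} if $E\supseteq F_i$ and $[E:F_i]\le J$ for some $i$, and $F_0/E$ is of group type.

\smallskip\noindent\textbf{Step 1: a first admissible field.}
If $n<m_0$, then $E=F_0$ satisfies \eqref{eq:goal}. Otherwise choose $j$ with $m_0\le D_j<Bm_0$. Suppose that $F_0/F_j$ is not of group type, and apply Theorem~\ref{thm:weil} with $K=k$. Its first term is at most $\rho n/m_0^k\le n/2$. Hence $n\lesssim m_0\sqrt p\le m_0\sqrt{\rho n}$, so $n\lesssim m_0^2\rho$. Again $E=F_0$ satisfies \eqref{eq:goal}.

We may therefore assume that $F_j$ is admissible. Let $E$ be an admissible field for which $m=[F_0:E]$ is as large as possible. Then $m\ge m_0$. We show that this $E$ satisfies \eqref{eq:goal}. This is clear if $[E:F_r]\le J$. Otherwise, by admissibility, there is an index $i$ with
\[
F_i\subseteq E,\qquad J<[E:F_i]\le JB .
\]

Let $Z,G,\GG,T$ be as in Lemma~\ref{lem:group}. Let $h\colon\GG\to\GG'=\GG/T$ be the quotient isogeny, and put $Z'=Z^T=\F_p(\GG')$ and $G'=G/T$. Then $Z'/E$ is Galois with group $G'$, and $[Z':F_i]=|G'|\,[E:F_i]\le b$. The inclusion $Z'\subseteq\Omega$ defines a rational map $v$ from the curve of $\Omega$ to $\GG'$. Its \emph{conjugates} are the maps $v\circ\sigma$ with $\sigma\in\Gal(\Omega/F_i)$. There are exactly $[Z':F_i]$ of them. Put $\kappa=\overline\F_p$.

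\smallskip\noindent\textbf{Step 2: some $k$ conjugates of $v$ are independent over $\kappa$.}
Suppose not. The rational maps over $\kappa$ from the curve of $\Omega$ to $\GG'$, modulo constants, form a torsion-free group. The classes of the conjugates span a space of dimension less than $k$ over the division algebra $\End_\kappa(\GG')\otimes\Q$, and this algebra has dimension at most $4$ over $\Q$. So these classes generate a lattice of rank $s<4k$, on which $\Gal(\Omega/F_i)$ acts. By Minkowski's lemma a finite subgroup of $\mathrm{GL}_s(\Z)$ embeds in $\mathrm{GL}_s(\Z/3\Z)$, and so has order at most $J$. Hence the conjugates fall into at most $J$ classes. The classes are permuted transitively, so the class of $v$ contains at least $[Z':F_i]/J$ conjugates.

If $v\circ\sigma=v+a$ with $a$ constant, then $a\in\GG'(\F_p)$, and $\sigma$ acts on $Z'$ as translation by $a$. Let $T'$ be the group of all translations by points of $\GG'(\F_p)$ that fix $F_i$ pointwise. We have shown that
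\[
|T'|\ge[E:F_i]/J>1 .
\]
The group $G'$ acts on $\GG'$ by group automorphisms composed with translations, and it fixes $F_i$. So it normalizes $T'$. It contains no nontrivial translation, since $T$ contains all translations in $G$. Let $E'$ be the subfield of $Z'$ fixed by $T'\rtimes G'$. Then
\[
F_i\subseteq E'\subsetneq E,\qquad [E':F_i]=[E:F_i]/|T'|\le J .
\]

Every element of $T'\rtimes G'$ lifts to an automorphism of $Z\kappa$. Indeed, the elements of $G'$ lift to $G$, and translation by $a$ lifts to translation by a point of $h^{-1}(a)$. As $Z/Z'$ is Galois, it follows that $Z\kappa/E'\kappa$ is Galois. The Galois closure of $F_0/E'$ lies in $\Omega$, so its constant field is $\F_p$. After extending constants to $\kappa$ it is contained in $Z\kappa$. Hence it has genus at most one. So $E'$ is admissible, contrary to the choice of $E$.

\smallskip\noindent\textbf{Step 3: counting the places above $\fP$.}
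Let $v_1,\dots,v_k$ be independent conjugates of $v$, and let $Z_1',\dots,Z_k'\subseteq\Omega$ be the corresponding conjugates of $Z'$. Each $Z'_l$ has genus at most one and degree at most $b$ over $F_i$. Put $L_l=Z_1'\cdots Z_l'$. Then $[L_l:L_{l-1}]\le b$ and $[L_l:Z_l']\le b^{l-1}$. By (C), $g(L_l)\le b\,g(L_{l-1})+b^l$, so $g(L_l)\le lb^l$. Let $X$ be the curve of $L_k$. It has genus at most $\Delta$, and the $v_l$ are independent maps $X\dashrightarrow\GG'$ of degree at most $\Delta$.

Put $H=h(\GG(\F_p))$ and $N=|H|=|\GG(\F_p)|/|T|$. By Lemma~\ref{lem:group}(3), $v$ sends every place of $\Omega$ above $\fP$ into $H$. The Galois group permutes these places, so the same holds for every conjugate of $v$. By Lemma~\ref{lem:closure}, $X$ has $[L_k:F_r]\ge n/m$ points above $\fP$. Thus
\begin{equation}\label{eq:many}
\#\{P\in X(\kappa):v_1(P),\dots,v_k(P)\in H\}\ge n/m .
\end{equation}
The $[Z':F_r]\ge n/m$ places of $Z'$ above $\fP$ are distinct points of $H$, so $N\ge n/m$. By Lemma~\ref{lem:group}(2) and (W), $N\le6(\sqrt p+1)^2/m$. Therefore $\rho'=Nm/n$ satisfies $1\le\rho'\le6\rho$. Put
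\[
t=\big\lceil(2C\Delta\rho')^{1/(k-1)}\big\rceil+2 .
\]
Then $3\le t\le t_0$ and $C\Delta tN\le 18C\Delta t_0\,p/m\le p$, so the second inequality in \eqref{eq:hyp} holds. If the first held too, Proposition~\ref{prop:stepanov} would bound the left side of \eqref{eq:many} by
\[\frac{C\Delta N}{t^{k-1}}\le \frac{N}{2\rho'}=\frac{n}{2m},\]
which is impossible. So $N<C\Delta^{k+1}t^{2k}\lesssim(\rho')^{2k/(k-1)}$, and
\[
[E:F_r]=\frac nm=\frac N{\rho'}\lesssim(\rho')^{1+2/(k-1)}\lesssim\rho^{1+2/(k-1)} .
\]
This is \eqref{eq:goal}.\qed

\subsection{The largest length of a tower}
\begin{proof}[Proof of Theorem~\ref{thm:length}]
Write $S=S_B(p)$ and $n=N_B(p)$. We begin with the second inequality. If $p\le B$, then $S\ge p$ and the inequality holds for large $c$, since $n\le p+1$. Otherwise apply Theorem~\ref{thm:main} to a tower of length $n$, and put $m=[F_0:E]$. If $m>60$, Lemma~\ref{lem:group} gives a $B$-smooth divisor $|T|\ge m/6$ of the integer $|\GG(\F_p)|$, which lies in the Hasse interval. So $m\le60S$ in every case, and
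\[
n=m\,[E:F_r]\le60\,S\,B^c(p/n)^{1+\varepsilon}.
\]
Multiplying by $p/(nS)$ and enlarging $c$ gives the second inequality.

For the first inequality we follow \cite{BCKL}, and we may assume $S>4B$. By the theorem of Deuring and Waterhouse \cite[Theorem 4.1]{Wat}, every integer in the Hasse interval of the prime $p$ is the number of rational points of an elliptic curve over $\F_p$. So some elliptic curve $\GG$ has a subgroup of $\GG(\F_p)$ of order $S$. Inside it choose a subgroup $T$ of index greater than $4$ and at most $4B$. The group $\GG(\F_p)/T$ has order greater than $4$ and is generated by two elements. Hence there is $P\in\GG(\F_p)$ with $2P\notin T$.

Take a chain $0=T_0\subset\dots\subset T_r=T$ with prime indices, and let $F_i$ be the function field of $(\GG/T_i)/\{\pm1\}$. Then $F_0=\F_p(x)$ and $[F_{i-1}:F_i]=[T_i:T_{i-1}]\le B$. As $2P\notin T$, the points of $P+T$ have $|T|$ distinct $x$-coordinates. They all lie above the same rational place of $F_r$, which therefore splits completely. Thus $N_B(p)\ge|T|\ge S/(4B)$.
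\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:primes}]
By Theorem~\ref{thm:length}, $N_B(p)/p$ is bounded away from zero on $\Pi$ exactly when $S_B(p)/p$ is. The Hasse interval lies between $p/12$ and $3p$, so this is the condition in (1).

For (2), fix a small $\varepsilon>0$. Consider the primes in $(X,2X]$ that have a tower as in the statement, and put $B=(\log2X)^\beta$. For large $X$, Theorem~\ref{thm:length} shows that each of them satisfies $S_B(p)\ge X_0:=X^{2\theta-1-2\varepsilon}$. So its Hasse interval contains an integer up to $6X$ with a $B$-smooth divisor $s\ge X_0$. With $\sigma=1/\beta-\varepsilon$, Rankin's trick bounds the number of such integers by
\[
6X\sum_{\substack{s\ge X_0\\ s\ B\text{-smooth}}}\frac1s\ \le\ 6X\,X_0^{-\sigma}\prod_{\substack{\ell\le B\\ \ell\text{ prime}}}\big(1-\ell^{\sigma-1}\big)^{-1}.
\]
The logarithm of the product is $O_{\beta,\varepsilon}(B^\sigma)=o(\log X)$. Each integer lies in the Hasse intervals of $O(\sqrt X)$ primes $p\le2X$. So the number of primes under consideration is at most $X^{3/2-(2\theta-1)/\beta+O(\varepsilon)}$. Summing over dyadic intervals and letting $\varepsilon\to0$ gives the stated bound. Its exponent is less than $1$ because $\theta>\frac12+\frac\beta4$, so these primes have relative density zero. The last assertion is the case $\beta=1$.
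\end{proof}

\section{Conclusion}\label{sec:conclusion}
Over a prime field, every FFT tower of bounded radix and of length proportional to the field size comes, up to a factor of bounded degree, from the multiplicative group, the norm-one torus or an elliptic curve. For almost all primes no such tower exists, and the largest length lies between a constant multiple of $p^{1/2}$ and $p^{3/4+\varepsilon}$.

Two problems remain open. The first is whether the true exponent for almost all primes is $1/2$. The loss in our proof comes from the fact that Proposition~\ref{prop:stepanov} gives no bound below $N^{1/2}$. The second is to extend Theorem~\ref{thm:main} to fields that are not prime, where Theorem~\ref{thm:weil} still holds in characteristic greater than $B$ but subfields must be taken into account.

\end{document}
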